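# The exact power difference between the first-vs-full and first-vs-last U-statistic change-point tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehling, Vogel and Wendler showed that the two standard CUSUM tests based on a U-statistic have the same limiting local power. They proposed to rank the tests by the sign of a quantity called the eccentricity. We prove that the local powers differ by $\kappa/\sqrt n+o(1/\sqrt n)$ and compute $\kappa$ explicitly. The sizes agree up to $o(1/\sqrt n)$, and size correction does not alter the expansion. The result holds at each fixed level for independent non-lattice data and for a class of dependent series. For general absolutely regular series it holds after averaging over any interval of critical values. Besides the eccentricity, $\kappa$ involves three further second-order parameters. We give conditions under which the eccentricity rule is correct and show that it fails in general, even for Gini's mean difference and the sample variance.

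## 1. Introduction

A CUSUM test for the constancy of a parameter compares an estimate from the first $k$ observations with a reference estimate. Let $h$ be a symmetric measurable kernel on $\mathbb R^p\times\mathbb R^p$, and let $U_{k:l}$ be the average of $h(X_i,X_j)$ over $k\le i<j\le l$. The reference may be the whole sample or its remaining part. This gives
$$
D^1_n(k)=k(U_{1:k}-U_{1:n}),\qquad D^2_n(k)=\frac{k(n-k)}{n}(U_{1:k}-U_{(k+1):n}),
$$
and the statistics $T_j=n^{-1/2}\max_{2\le k\le n-2}|D^j_n(k)|$. The *first-vs-full* statistic $T_1$ is used by Dehling et al. (2017), and the *first-vs-last* statistic $T_2$ by Bücher and Kojadinovic (2016).

Dehling, Vogel and Wendler (2026), henceforth DVW, compare the two. For a change from $F$ to $G$, put
$$
\theta_{FG}=\iint h\,dF\,dG,\qquad \theta_F=\theta_{FF},\qquad \rho_{FG}=\theta_{FG}-(\theta_F+\theta_G)/2 .
$$
Their Theorem 2.6 implies that the powers differ by $o(1)$ under local alternatives. Their Theorem 2.9 shows that, under a fixed alternative, the limits of $D^1_n/n$ and $D^2_n/n$ differ by a multiple of the *eccentricity* $\rho_{FG}$. From this they infer a rule: first-vs-full is better if $\rho_{FG}(\theta_G-\theta_F)>0$, it is worse if this product is negative, and the tests are equally good if $\rho_{FG}=0$.

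The rule is supported by simulations, but neither theorem gives an inequality between rejection probabilities. The simulations do suggest the scale on which to look for one. In Table 1 of DVW, a normal standard deviation rises from $1$ to $1+3/\sqrt n$ in the middle of the sample. The powers of the two tests based on Gini's mean difference then differ by $4.1$, $1.7$ and $0.8$ percentage points at $n=250$, $1000$ and $4000$.

We establish the following, under the assumptions of Section 2.

- **(A)** Under local alternatives, $\sqrt n$ times the power difference converges to an explicit constant $\kappa$. Hence the sign of $\kappa$, if nonzero, ranks the tests for all large $n$.
- **(B)** The same constant is obtained when each test uses its own exact critical value.
- **(C)** The eccentricity rule accounts for one of four terms in $\kappa$. For strong local signals the ranking is decided by a different quantity, the *residual eccentricity*.
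- **(D)** For Gini's mean difference, first-vs-last can be more powerful against an increase in scale.
- **(E)** For the sample variance, two Gaussian series with the same marginal distributions and zero eccentricity can give opposite rankings.

Comparing equivalent tests without expanding either power function is an idea found in Bickel, Chibisov and van Zwet (1981). It is also familiar that the answer should be a density times a conditional mean on the critical boundary. Ebrahim, Khattab and El-Kotory (2026) give a recent instance, assuming a smooth conditional density. The difficulty here is to justify such a formula for a maximum.

Corrections to Brownian approximations are known for random walks with independent steps and deterministic boundaries; see Keener (2013) and Denisov, Tarasov and Wachtel (2024). Our boundary is random and depends on the whole sample. We treat it as a slowly changing perturbation, in the spirit of nonlinear renewal theory (Woodroofe, 1982). The main tools are a weighted version of the concentration argument of Chen and Shao (2007) and the local limit argument of Stone (1965), applied to one block of observations. Keener (2013, Lemma 3.3) also conditions on all but one block in this way.

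Section 2 states the results, Section 3 treats examples, and Section 4 concludes. The proofs are in the appendices.

## 2. Asymptotic results

### 2.1. Local alternatives

Let $(\zeta_i)_{i\in\mathbb Z}$ be a stationary sequence in a Polish space, with absolute regularity coefficients $\beta_l$. Let $X_i=g(\zeta_i)\sim F$ and $Y_{in}=g_n(\zeta_i)\sim G_n$ for measurable maps $g,g_n$. For a fixed $\tau\in(0,1)$ we observe
$$
X_{in}=X_i\quad(1\le i\le[n\tau]),\qquad X_{in}=Y_{in}\quad([n\tau]<i\le n).
$$
The null hypothesis is the case $g_n=g$. We write $\zeta_\infty$ for an independent copy of $\zeta_0$. Suprema over lags $l$ run over the nonzero integers and $\infty$.

Put $h_G(x)=\int h(x,y)\,dG(y)$ and
$$
h_1=h_F-\theta_F,\qquad h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta_F,\qquad \sigma^2=4\sum_{l\in\mathbb Z}E[h_1(X_0)h_1(X_l)].
$$

**Assumption 2.1.**

1. $\sum_l l^7\beta_l^{1/5}<\infty$ and $\sigma>0$.
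2. $\sup_l\|h(X_0,X_l)\|_6<\infty$, and
$$\sup_l\big\{\|h(Y_{0n},X_l)-h(X_0,X_l)\|_6+\|h(Y_{0n},Y_{ln})-h(X_0,X_l)\|_6\big\}\to0 .$$
3. With $v_n=\sqrt n(h_{G_n}-h_F)$, both $v_n(X_0)$ and $v_n(Y_{0n})$ converge in $L^6$ to the same limit $v(X_0)$. Moreover, $n\rho_{FG_n}\to\rho\in\mathbb R$.

The rates in part 3 are those of a change of size $n^{-1/2}$, since $\rho_{FG}$ is quadratic in $G-F$. They imply
$$
\sqrt n(\theta_F-\theta_{G_n})/\sigma\to\delta:=-2Ev(X_0)/\sigma .
$$
Let $u=2h_1/\sigma$ and $u^*(x)=\sum_{l\in\mathbb Z}E[u(X_l)\mid X_0=x]$. The covariance inequality for mixing sequences bounds the $L^2(F)$ norm of the $l$th term by $C\beta_{|l|}^{1/3}$, so the series converges. The three additional parameters are
$$
\lambda=\int vu^*\,dF,\qquad \gamma=\iint h_2(x,y)u^*(x)u^*(y)\,dF(x)\,dF(y),\qquad \chi=2\sum_{l\ge1}Eh_2(X_0,X_l).
$$
For independent data, $u^*=u$ and $\chi=0$.

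Let $B$ be a standard Brownian bridge, $K(t)=\min(t,\tau)-t\tau$ and $Z=B+\delta K$. Both $T_1/\sigma$ and $T_2/\sigma$ converge in law to $M=\max|Z|$. Let $\hat t$ be the almost surely unique point where this maximum is attained.

Write $\varphi_t$ for the $N(0,t)$ density and $\ell_t(x)=x\varphi_t(x)/t$. For $|y|<c$ set
$$
p_t(y)=\sum_{j\in\mathbb Z}(-1)^j\varphi_t(y-2jc),\qquad r_t(y)=\sum_{j\in\mathbb Z}\ell_t(c-y+4jc).
$$
Here $p_t$ is the density of Brownian motion started at $0$ and killed at $\pm c$. The function $t\mapsto r_t(y)$ is the density of leaving $(-c,c)$ through $c$ when starting at $y$. Define
$$
f_\pm(c,t)=2\sqrt{2\pi}\,e^{-\delta^2\tau(1-\tau)/2}\int_{-c}^c e^{\pm\delta y}\,r_{|t-\tau|}(y)\,w(t,y)\,dy, \tag{2.1}
$$
where $w(t,y)=r_t(0)p_{1-\tau}(y)$ for $t<\tau$ and $w(t,y)=r_{1-t}(0)p_\tau(y)$ for $t>\tau$. Lemma A.3 shows that $f_\pm$ is the density of $(M,\hat t)$ on the event $\{\pm Z(\hat t)>0\}$, and that $f_+-f_-$ has the sign of $\delta$. In particular, $M$ has the positive density $f_M(c)=\int_0^1(f_++f_-)\,dt$.

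### 2.2. The power difference

Let $\hat\sigma_n$ be an estimator of $\sigma$, used in both tests. For $c>0$ and $d\in\mathbb R$ put
$$
\kappa_n(c,d)=\sqrt n\Big\{P(T_1>c\,\hat\sigma_n)-P\big(T_2>(c+d/\sqrt n)\,\hat\sigma_n\big)\Big\}.
$$
The case of a common critical value is $d=0$. Define
$$
q(t,b)=\frac{\gamma\{b^2-t(1-t)\}+\chi\,t(1-t)-2\lambda K(t)b-2\rho K(t)^2}{1-t}, \tag{2.2}
$$
$$
\kappa(c)=\frac1\sigma\int_0^1\Big\{q\big(t,c-\delta K(t)\big)f_+(c,t)-q\big(t,-c-\delta K(t)\big)f_-(c,t)\Big\}\,dt. \tag{2.3}
$$
The last term of (2.2), with $\rho_{FG}$ in place of $\rho$, is exactly the difference of the two limit functions in Theorem 2.9 of DVW. The other three terms are invisible in that law of large numbers.

**Theorem 2.2.** *Let Assumption 2.1 hold. Suppose that $\hat\sigma_n\to\sigma$ in probability and that $P(\hat\sigma_n<s_0)=o(n^{-1/2})$ for some $s_0\in(0,\sigma)$. Then, for $0<c_1<c_2<\infty$ and $d\in\mathbb R$,*
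$$
\int_{c_1}^{c_2}\kappa_n(c,d)\,dc\to\int_{c_1}^{c_2}\{\kappa(c)+d\,f_M(c)\}\,dc .
$$

Any consistent long-run variance estimator qualifies once it is truncated below at a small constant. To remove the averaging we need some smoothness in the data.

**Assumption 2.3.**

1. $\zeta_i=(\omega_i,\varepsilon_i)$, where the $\varepsilon_i$ are i.i.d. and independent of $\omega=(\omega_i)$. A superscript $(i)$ indicates that $\varepsilon_i$ has been replaced by an independent copy $\varepsilon_i'$. The variable $u(X_0)-u(X_0)^{(0)}$ is not concentrated on $a\mathbb Z$ for any $a>0$.
2. $E\hat\sigma_n^2\to\sigma^2$, $\ \|\hat\sigma_n^2-E\hat\sigma_n^2\|_4=O(n^{-1/2})$, and $\max_i\|\hat\sigma_n^2-(\hat\sigma_n^2)^{(i)}\|_4=O(n^{-1})$.

The following is our main result.

**Theorem 2.4.** *Under Assumptions 2.1 and 2.3, for every $d\in\mathbb R$, we have $\kappa_n(c,d)\to\kappa(c)+d\,f_M(c)$ locally uniformly in $c>0$. In particular,*
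$$
P(T_1>c\,\hat\sigma_n)-P(T_2>c\,\hat\sigma_n)=\frac{\kappa(c)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
$$

**Remark 2.5.**

1. For independent data, take $\omega$ constant. Assumption 2.3(1) then says only that $h_1(X_0)$ is non-lattice. Neither a density nor Cramér's condition is required. The product structure also accommodates hidden Markov models and series observed with noise.
2. Assumption 2.3(2) holds for $\hat\sigma_n=\sigma$. For independent data with $\sup_{n,\,i\ne j}Eh(X_{in},X_{jn})^8<\infty$, it holds for the usual estimator
$$
\hat\sigma_n^2=\frac4n\sum_{i=1}^n\Big(\frac1{n-1}\sum_{j\ne i}h(X_{in},X_{jn})-U_{1:n}\Big)^2. \tag{2.4}
$$

### 2.3. Null hypothesis and size correction

A gain in power would mean little if it came from a larger size. This does not happen. Write $P_0$ for the probability when $g_n=g$.

**Corollary 2.6.** *Let Assumptions 2.1 and 2.3 hold under both $P$ and $P_0$.*

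1. *For every $c>0$, $\ P_0(T_1>c\hat\sigma_n)-P_0(T_2>c\hat\sigma_n)=o(n^{-1/2})$.*
2. *Let $\alpha\in(0,1)$, let $c_{jn}=\inf\{x:P_0(T_j>x\hat\sigma_n)\le\alpha\}$, and let $c$ be the $(1-\alpha)$-quantile of $\max|B|$. Then $c_{1n}-c_{2n}=o(n^{-1/2})$ and*
$$\sqrt n\{P(T_1>c_{1n}\hat\sigma_n)-P(T_2>c_{2n}\hat\sigma_n)\}\to\kappa(c).$$

### 2.4. Ranking the tests

Put
$$
\lambda^\perp=\lambda+\gamma\delta,\qquad \rho^\perp=\rho-\lambda\delta-\gamma\delta^2/2 .
$$
We call $\rho^\perp$ the *residual eccentricity*. It is the limit of $n\rho_{FG_n'}$ for the signed measure $dG_n'=dG_n+\delta n^{-1/2}u^*dF$, in which the first-order change of $\theta$ has been cancelled. Expanding (2.3) gives
$$
\sigma\kappa(c)=\int_0^1\Big\{\big[\gamma c^2+(\chi-\gamma)t(1-t)-2\rho^\perp K^2\big](f_+-f_-)-2c\lambda^\perp K\,(f_++f_-)\Big\}\frac{dt}{1-t}. \tag{2.5}
$$
In this notation, the eccentricity rule predicts $\operatorname{sgn}\kappa=\operatorname{sgn}(-\rho\delta)$.

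**Corollary 2.7.**

1. *If $\gamma=\lambda=\chi=0$, then $\operatorname{sgn}\kappa(c)=\operatorname{sgn}(-\rho\delta)$ for all $c>0$.*
2. *If $\lambda^\perp=\rho^\perp=\chi=0$, the same holds for all $c\ge1/2$.*
3. *Fix $c,\tau,\sigma,\gamma,\chi$, and let $(\delta,\lambda,\rho)=(a\delta_0,a\lambda_0,a^2\rho_0)$ with $\delta_0\rho_0^\perp\neq0$. Then $\operatorname{sgn}\kappa(c)=\operatorname{sgn}(-\rho^\perp\delta)$ for all sufficiently large $a$.*

Part 2 describes independent data for which the score of the alternative is proportional to $h_1$, so that the U-statistic is efficient.

## 3. Examples

We consider real observations and the location-scale alternatives
$$
Y_{in}=X_i+(aX_i+b)/\sqrt n .
$$
Assumption 2.1(1) is in force throughout. For both kernels below, $a>0$ means $\theta_{G_n}>\theta_F$.

### 3.1. Gini's mean difference

**Proposition 3.1.** *Let $h(x,y)=|x-y|$ and $EX_0^6<\infty$, and let $F$ have a bounded density $F'$. Then Assumption 2.1 holds with*
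$$
v(x)=E[(aX_0+b)\operatorname{sgn}(X_0-x)],\qquad \delta=-a\theta_F/\sigma,\qquad \rho=\int(ax+b)^2F'(x)^2\,dx .
$$
*Moreover,*
$$
\rho^\perp=\int\Big\{(ax+b)F'(x)-\delta\int_{-\infty}^xu^*\,dF\Big\}^2dx\ge0 .
$$
*For independent data, Assumption 2.3(1) holds as well.*

DVW conclude for this kernel that first-vs-full wins exactly when the scale increases, whatever the distribution and whether or not the location also changes. Corollary 2.7(3) proves this ranking for sufficiently strong local signals, provided $a\neq0$ and $\rho^\perp>0$.

This covers scale changes of independent standard normal data. There, $\rho^\perp=0$ would force $a(1-x^2)=\delta u(x)$, whereas $u$ grows linearly. For weak signals, however, the ranking can be reversed.

**Example 3.2.** Let the $X_i$ be independent standard exponential variables, use the estimator (2.4), and take $b=-1$. Here $h_1(x)=x-2+2e^{-x}$ has variance $1/3$, so $u=\sqrt3\,h_1$. At $a=0$ we have $\delta=0$ and $v(x)=1-2e^{-x}$, and therefore $\lambda=\sqrt3/6$. By (2.5),
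$$
\sigma\kappa(c)=-\frac{c}{\sqrt3}\int_0^1K\,(f_++f_-)\frac{dt}{1-t}<0 .
$$
Since $\kappa(c)$ is continuous in $a$, it remains negative for small $a>0$. For such $a$ we have $\theta_{G_n}>\theta_F$ and $\rho_{FG_n}>0$. Nevertheless, first-vs-last is strictly more powerful for all large $n$, with or without size correction.

Such an $a$ exists for every level and every change location. The example can also be written as a pure rescaling, because the statistics are translation invariant and $Y_{in}-1/a=(1+a/\sqrt n)(X_i-1/a)$.

### 3.2. The sample variance

**Proposition 3.3.** *Let $h(x,y)=(x-y)^2/2$, $EX_0=0$ and $EX_0^{12}<\infty$, and put $\vartheta=E[X_0u^*(X_0)]$. Then Assumption 2.1 holds with $\delta=-2aEX_0^2/\sigma$ and*
$$
\rho=\frac{b^2}2,\quad \lambda=-b\vartheta,\quad \gamma=-\vartheta^2,\quad \chi=-2\sum_{l\ge1}EX_0X_l,\quad \rho^\perp=\frac{(b+\delta\vartheta)^2}2 .
$$

For independent data, $\vartheta=EX_0^3/\sigma$. If the skewness vanishes, Corollary 2.7(1) confirms the eccentricity rule. If it does not, a pure change in variance has $\rho_{FG_n}=0$ but $\rho^\perp>0$. The rule then predicts equal power, whereas $\kappa(c)$ has the sign of $a$ for large $|a|$.

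**Example 3.4.** Let $(X_i)$ be a Gaussian AR(1) series with standard normal marginals and coefficient $\phi\in(-1,1)$, and let $b=0$. Its spectral density is bounded away from zero. We can therefore write $X_i=\omega_i+\varepsilon_i$, with Gaussian white noise $\varepsilon$ and an independent Gaussian ARMA process $\omega$. The latter is geometrically absolutely regular (Mokkadem, 1988). Hence Theorem 2.2 applies, and so does Theorem 2.4 with $\hat\sigma_n=\sigma$.

By symmetry $\vartheta=0$, so
$$
\kappa(c)=-\frac{2\phi}{\sigma(1-\phi)}\int_0^1t\,(f_+-f_-)\,dt,\qquad \operatorname{sgn}\kappa(c)=\operatorname{sgn}(a\phi).
$$
Against an increase in variance, first-vs-full wins if $\phi>0$ and first-vs-last wins if $\phi<0$. This holds for every level, every change location and every $a>0$. Since $F$ and $G_n$ do not depend on $\phi$, no criterion based only on the marginal distributions can rank the tests for dependent data.

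## 4. Conclusion

The local powers of the two tests generally separate at order $n^{-1/2}$, and (2.3) gives the coefficient. The eccentricity describes the effect of the signal on the quadratic part of the U-statistic. The noise, its interaction with the signal, and serial dependence contribute at the same order.

Our moment and mixing conditions are stronger than those DVW need for first-order limits. Variance estimators with growing bandwidth are covered only in the averaged sense of Theorem 2.2. We also do not compare the rates at which the two type II errors vanish under a fixed alternative.

## Appendix A. Moment bounds and limit processes

In Appendices A and B we divide $h$ by $\sigma$, so that $\sigma=1$. Bounds are asserted for all large $n$, with constants $C$ that do not depend on $n$. We use three known facts.

- If $E|\sum_{k<i\le l}W_i|^4\le A(l-k)^2$ for all $0\le k<l\le N$, then $E\max_{k\le N}|\sum_{i\le k}W_i|^4\le CAN^2$ (Móricz, 1976, Theorem 1).
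- A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).
- A continuous seminorm of a centered Gaussian element of a separable Banach space has no atom in $(0,\infty)$ (Tsirelson, 1975).

For a kernel $H$, put $[H]=\sup_l\|H(\zeta_0,\zeta_l)\|_5$. Call $H$ *canonical* if integrating out either argument gives zero. The first lemma follows the method of Yoshihara (1976).

**Lemma A.1.** *Let $H_{ij}$ be canonical kernels with $[H_{ij}]\le A$. Let $I,J$ be finite sets of integers, and let $\mathcal S\subset I\times J$ avoid the diagonal. Then*
$$
\Big\|\sum_{(i,j)\in\mathcal S}H_{ij}(\zeta_i,\zeta_j)\Big\|_4\le CA\sqrt{|I||J|}.
$$
*Likewise, $\|\sum_{i\in I}e_i(\zeta_i)\|_4\le C\sqrt{|I|}\max_i\|e_i(\zeta_i)\|_5$ for centered functions $e_i$.*

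*Proof.* Expand the fourth power. Each term has eight indices. Let $d$ be the largest distance from one of these eight entries to its nearest other entry.

If $d\ge1$, take an entry $i$ attaining this distance, and make $\zeta_i$, $(\zeta_j)_{j\le i-d}$ and $(\zeta_j)_{j\ge i+d}$ independent. This changes the law by at most $2\beta_d$ in total variation, and it makes the expectation zero. Under either law the product has $L^{5/4}$ norm at most $A^4$. A maximal coupling and Hölder's inequality therefore bound the original expectation by $CA^4\beta_d^{1/5}$. With $\beta_0=1$, this bound also holds for $d=0$.

Now link entries at distance at most $d$. Every connected component has at least two entries. A component with $a$ entries from $I$ and $b$ from $J$ can thus be placed in at most $C(d+1)^{a+b-1}|I|^{a/2}|J|^{b/2}$ ways. Hence there are at most $C(d+1)^7|I|^2|J|^2$ terms with a given $d$. Summing over $d$ proves the first claim. The second follows in the same way with four indices. ∎

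Let $\xi_i=u(X_{in})$, $S_k=\sum_{i\le k}\xi_i$ and $\bar S_k=S_k-\frac knS_n$. Put
$$
V(k,l)=\sum_{k<i,j\le l,\ i\ne j}h_2(X_{in},X_{jn}),\qquad A_k=\frac{V(0,k)}{k-1},\qquad A_k'=\frac{V(k,n)}{n-k-1}.
$$
Then $D_n^j(k)=\bar S_k+R_k^j$, where
$$
R_k^1=A_k-\tfrac knA_n,\qquad R_k^2=(1-\tfrac kn)A_k-\tfrac knA_k',\qquad R^1_k-R^2_k=\tfrac kn(A_k+A_k'-A_n). \tag{A.1}
$$

We cover $\{2,\dots,n-2\}$ by *blocks* $I$. These are the nonempty sets $\{k\ge2:2^{-\nu-1}n<k\le2^{-\nu}n\}$, $\nu\ge1$, and their images under $k\mapsto n-k$. With each block we associate
$$
N=N_I=\lceil2^{-\nu-1}n\rceil,\qquad M_I=\max_{k\in I}|\bar S_k| .
$$
Then $N\le\min(k,n-k)\le2N$ on $I$, and $N/n\le2^{-\nu}$.

**Lemma A.2.** *Let Assumption 2.1 hold.*

1. *For every block, $\|M_I\|_4\le C\sqrt N$ and $\|\max_I|R^j_k|\|_4\le C$. Under Assumption 2.3(1), also $\|\max_I|R^j_k-(R^j_k)^{(i)}|\|_4\le CN^{-1/2}$ for every $i$.*
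2. *The process $\bar S_{[nt]}/\sqrt n$ converges in law to $Z$. The processes $R^j_{[nt]}$ are tight on compact subintervals of $(0,1)$, with continuous limits. Every subsequential joint limit $(Z,R)$ of $(\bar S_{[nt]}/\sqrt n,\ R^1_{[nt]}-R^2_{[nt]})$ satisfies*
$$E[R(t)\mid Z]=q(t,B(t)),\qquad\text{where } B=Z-\delta K .$$

*Proof.* Let $\iota_i=1\{i>[n\tau]\}$ and $w_i=v_n(X_{in})-Ev_n(X_{in})$. The Hoeffding decomposition with respect to the actual marginals reads
$$
h_2(X_{in},X_{jn})=-2\rho_{FG_n}\iota_i\iota_j+n^{-1/2}(\iota_jw_i+\iota_iw_j)+H_{ij}(\zeta_i,\zeta_j), \tag{A.2}
$$
where $H_{ij}$ is the canonical part of $h(X_{in},X_{jn})$. Taking canonical parts increases $[\,\cdot\,]$ by a factor of at most four. Thus $\max_{i,j}[H_{ij}-h_2]\to0$, where $h_2$ is regarded as a function of the $\zeta$'s. Also, $E\xi_i=\iota_i(-\delta+o(1))/\sqrt n$.

(1) Apply Lemma A.1 and the maximal inequality to $\xi_i-E\xi_i$ and to the terms of (A.2). For $m\le n$ and every $i$ this gives
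$$
\Big\|\max_{k\le m}|S_k|\Big\|_4+\Big\|\max_{k\le m}\Big|\sum_{j\le k,\,j\ne i}h_2(X_{in},X_{jn})\Big|\Big\|_4\le C\sqrt m,\qquad \Big\|\max_{k\le m}|V(0,k)|\Big\|_4\le Cm .
$$
The same bounds hold with time reversed. For $i\le k$, the difference $V(0,k)-V(0,k)^{(i)}$ is twice the difference between the displayed row sum and a process with the same law. For $i>k$ it vanishes. The claims now follow from (A.1).

(2) We first show that $h_2$ can be approximated in $[\,\cdot\,]$ by finite sums $h^\circ(x,y)=\sum_\nu a_\nu e_\nu(x)e_\nu(y)$, with bounded $F$-centered functions $e_\nu$. The sixth moment bound allows us to truncate $h$. Approximate the truncated kernel by uniformly bounded symmetric step functions on rectangles, in $L^5$ of the finite measure
$$
F\otimes F+\sum_{l\ne0}2^{-|l|}\mathcal L(X_0,X_l).
$$
The approximation is uniform in the lag, because $\mathcal L(X_0,X_l)$ is within $\beta_{|l|}$ of $F\otimes F$ in total variation. Finally, take canonical parts and diagonalize.

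By Lemma A.1 and the maximal inequality, we may replace $\xi_i-E\xi_i$ by $u(X_i)$ and $w_i$ by $v(X_i)-Ev(X_0)$. The partial sums change by $o(\sqrt n)$ in $L^4$, uniformly in $k$. We then apply the invariance principle for stationary strongly mixing sequences (Oodaira and Yoshihara, 1972). For a centered sequence with a finite sixth moment, it holds whenever $\sum\beta_l^{2/3}<\infty$. The normalized partial sums of $u$, $v-Ev$ and the $e_\nu$ converge jointly to Brownian motions $W_u,W_v,W_\nu$ with the long-run covariances.

Write $\bar W(t)=W(t)-tW(1)$ and $B=\bar W_u$. For $W_0(t)=(t-\tau)_+$ we have $\bar W_0=-K$. This proves the convergence to $Z$.

Suppose for the moment that $H_{ij}$ is replaced by $h^\circ$ in (A.2). Writing $W(s,t]$ for increments, $V([ns],[nt])/n$ then converges to
$$
-2\rho W_0(s,t]^2+2W_0(s,t]\,W_v(s,t]+\sum_\nu a_\nu\big\{W_\nu(s,t]^2-(t-s)Ee_\nu(X_0)^2\big\}.
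$$
Insert this into (A.1) and use the identity
$$
\frac{W(0,t]W'(0,t]}{t}+\frac{W(t,1]W'(t,1]}{1-t}-W(1)W'(1)=\frac{\bar W(t)\bar W'(t)}{t(1-t)} .
$$
The resulting limit $R^\circ$ satisfies
$$
(1-t)R^\circ(t)=-2\rho K(t)^2-2K(t)\bar W_v(t)+\sum_\nu a_\nu\big\{\bar W_\nu(t)^2-t(1-t)Ee_\nu(X_0)^2\big\}.
$$
Gaussian regression gives $E[\bar W_v(t)\mid B]=\lambda B(t)$ and
$$
E[\bar W_\nu(t)^2\mid B]=\Big(\int e_\nu u^*dF\Big)^2\{B(t)^2-t(1-t)\}+t(1-t)\sum_{l\in\mathbb Z}E[e_\nu(X_0)e_\nu(X_l)].
$$
Hence $E[R^\circ(t)\mid B]$ equals $q(t,B(t))$, with $\gamma$ and $\chi$ computed from $h^\circ$.

The replacement changes $V(0,k)/n$ and $V(k,n)/n$, uniformly in $k$, by at most $C[h_2-h^\circ]+o(1)$ in $L^4$. This proves tightness with continuous limits. The parameter $\gamma$ is continuous in $[\,\cdot\,]$ by the Cauchy–Schwarz inequality. So is $\chi$, since coupling gives $|EH(\zeta_0,\zeta_l)|\le C\beta_l^{4/5}[H]$ for canonical $H$. Therefore
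$$
E\big[\Phi(\bar S_{[n\cdot]}/\sqrt n)(R^1_{[nt]}-R^2_{[nt]})\big]\to E\big[\Phi(Z)\,q(t,B(t))\big]
$$
for every bounded continuous $\Phi$. Together with the uniform integrability from part 1, this proves the last claim. ∎

**Lemma A.3.** *We have $P(M\in dc,\ \hat t\in dt,\ \pm Z(\hat t)>0)=f_\pm(c,t)\,dc\,dt$. For $t\neq\tau$, $f_\pm>0$ and $\operatorname{sgn}(f_+-f_-)=\operatorname{sgn}\delta$. The functions $\kappa$ and $f_M$ are continuous in $(c,\delta,\gamma,\chi,\lambda,\rho)$.*

*Proof.* We use the decomposition of the Brownian bridge at its maximum (Pitman and Yor, 1996). The maximum of $B$ and its location have joint density $2\sqrt{2\pi}\,\ell_t(c)\ell_{1-t}(c)$. Given their values $(c,t)$, the paths $(B(s))_{s\le t}$ and $(B(1-s))_{s\le1-t}$ are independent Brownian motions conditioned to first reach $c$ at times $t$ and $1-t$.

The first path stays above $-c$ with probability $r_t(0)/\ell_t(c)$. On this event, its position at time $s<t$ has density $p_s(y)r_{t-s}(y)/\ell_t(c)$. The same statements hold for the second path with $1-t$ in place of $t$.

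Since $K(t)=EB(t)B(\tau)$, the law of $Z$ has density $\exp\{\delta B(\tau)-\delta^2\tau(1-\tau)/2\}$ with respect to that of $B$. Integrating over $B(\tau)=y$ gives $f_+$, and the symmetry $B\mapsto-B$ gives $f_-$.

For $0<y<c$ we have $r_s(y)>r_s(-y)$. Indeed, the paths that visit zero before exiting contribute equally to both sides, and only a path from $y$ can avoid zero. As $w$ is even in $y$, the difference $f_+-f_-$ is a positive multiple of
$$
\int_0^c\sinh(\delta y)\{r_{|t-\tau|}(y)-r_{|t-\tau|}(-y)\}\,w(t,y)\,dy .
$$
This gives the sign. Continuity follows by dominated convergence from $f_\pm\le2\sqrt{2\pi}\,e^{|\delta|c}\ell_t(c)\ell_{1-t}(c)$. ∎

## Appendix B. Proofs of Section 2

### B.1. Proof of Theorem 2.2

Replacing $\hat\sigma_n$ by $\max(\hat\sigma_n,s_0)$ changes $\kappa_n$ by $o(1)$, uniformly in $c$. With $\Psi(y)=\min\{\max(y,c_1),c_2\}$, we have
$$
\int_{c_1}^{c_2}\kappa_n(c,d)\,dc=E\,\Xi_n,\qquad \Xi_n=\sqrt n\big\{\Psi(T_1/\hat\sigma_n)-\Psi(T_2/\hat\sigma_n-d/\sqrt n)\big\}.
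$$
If $k$ is a maximizer for the larger of the two statistics, then $\sqrt n|T_1-T_2|\le|R_k^1-R_k^2|$. Hence
$$
|\Xi_n|\le|d|+s_0^{-1}\sum_I\max_I|R_k^1-R_k^2|\ 1\Big\{\max_{j}\max_{k\in I}|D_n^j(k)|>c_1s_0\sqrt n\Big\}.
$$
By Lemma A.2(1), the event in the summand has probability at most $C(N/n)^2$. The summand therefore has $L^2$ norm at most $C(N/n)^{1/2}$. So $\Xi_n$ is bounded in $L^2$.

Pass to a subsequence along which the processes in Lemma A.2(2) converge jointly. There are $O(\log n)$ blocks, so $\max_k|R_k^j|=o_P(\sqrt n)$. Consequently, the rescaled maximizers of $|D_n^1|$ and $|D_n^2|$ both converge to $\hat t\in(0,1)$, and the signs of both processes at these points converge to $\operatorname{sgn}Z(\hat t)$.

The quantity $\sqrt n(T_1-T_2)$ lies between the values of $|D^1_n|-|D^2_n|$ at the two maximizers. Since $M$ has no atoms, it follows that $\Xi_n$ converges in law to
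$$
1\{c_1<M<c_2\}\,\big(\operatorname{sgn}Z(\hat t)\,R(\hat t)+d\big).
$$
The process $R$ is continuous, with an integrable supremum on compact subintervals of $(0,1)$. Discretizing the $Z$-measurable time $\hat t$ therefore gives $E[R(\hat t)\mid Z]=q(\hat t,Z(\hat t)-\delta K(\hat t))$. Lemma A.3 now identifies the limit of $E\,\Xi_n$ as the one claimed. It does not depend on the subsequence. ∎

### B.2. Concentration and local limit lemmas

Assumptions 2.1 and 2.3 are now in force. Random variables may depend on $\omega$, on $(\varepsilon_i)$ and on auxiliary independent variables. They do not depend on the copies $\varepsilon_i'$ unless a superscript says so. Put
$$
|W|_N=\|W\|_4+\sqrt N\max_{i\le n}\|W-W^{(i)}\|_4 .
$$

**Lemma B.1.** *Let $J\subset\{1,\dots,n\}$ be an interval with $N$ elements, and let $S_J=\sum_{i\in J}\xi_i$. Let $y$ be a random variable not depending on $(\varepsilon_i)_{i\in J}$. If $\Lambda,W\ge0$ and $|\Lambda|_N,|W|_N\le L$, then*
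$$
P(|S_J-y|\le\Lambda,\ W\ge2)\le C_L\,N^{-1/2}\,P(W>1)^{1/3}.
$$

*Proof.* Call the event $\mathcal F$, and let $\pi_0=P(W>1)$. Put $\Gamma=(\Lambda+1)\min\{1,(W-1)_+\}$. Then $\Gamma=0$ unless $W>1$, and $\|\Gamma\|_2\le C_L$. Also,
$$
|\Gamma-\Gamma^{(i)}|\le|\Lambda-\Lambda^{(i)}|+(\Lambda+1)|W-W^{(i)}|,
$$
and the left side vanishes outside an event of probability at most $2\pi_0$. Hence $E|\Gamma-\Gamma^{(i)}|\le C_LN^{-1/2}\pi_0^{1/2}$.

Let $\operatorname{cl}_\Gamma$ denote projection onto $[-\Gamma,\Gamma]$, and set
$$
\Phi=\operatorname{cl}_\Gamma(S_J-y),\qquad \psi_i=(\arctan\xi_i-\arctan\xi_i^{(i)})/\pi .
$$
Interchanging $\varepsilon_i$ and $\varepsilon_i'$ shows that
$$
\sum_{i\in J}E[\psi_i(\Phi-\Phi^{(i)})]=2E\Big[\Phi\sum_{i\in J}\psi_i\Big]. \tag{B.1}
$$
Given $\omega$, the $\psi_i$ are independent, symmetric and bounded, so $\|\sum_J\psi_i\|_6\le C\sqrt N$. By Hölder's inequality, the right side of (B.1) is at most $C_L\sqrt N\pi_0^{1/3}$.

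On the left side, replace $\Phi^{(i)}$ by $\operatorname{cl}_\Gamma(S_J^{(i)}-y)$. The total error is at most $\sum_JE|\Gamma-\Gamma^{(i)}|\le C_L\sqrt N\pi_0^{1/2}$. After this replacement, each integrand is nonnegative by monotonicity. On $\mathcal F$ we have $|S_J-y|\le\Gamma-1$, so there the integrand is at least $|\psi_i|\min(1,|\xi_i-\xi_i^{(i)}|)\ge\psi_i^2$. Thus
$$
E\Big[1_{\mathcal F}\sum_{i\in J}\psi_i^2\Big]\le C_L\sqrt N\pi_0^{1/3}.
$$
Assumption 2.3(1) and the convergence $u(Y_{0n})\to u(X_0)$ give $E\psi_i^2\ge c_0>0$. Mixing gives $\operatorname{Var}\sum_J\psi_i^2\le CN$. The last expectation is therefore at least $c_0NP(\mathcal F)-C\sqrt N\pi_0^{1/2}$, which proves the lemma. ∎

The next lemma shows that a rare event remains rare among the samples for which the test decision is close.

**Lemma B.2.** *Let $x=x_n$ be deterministic with $x/\sqrt n\to c>0$. Let $\Lambda_I\ge0$ satisfy $|\Lambda_I|_{N_I}\le L$ for all blocks. Put $\mathcal E_I=\{|M_I-x|\le\Lambda_I\}$ and $\mathcal E=\bigcup_I\mathcal E_I$. Then, for every $W\ge0$ with $|W|_n\le L$,*
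$$
\sqrt n\,P(\mathcal E_I)\le C_L(N_I/n)^{1/6},\qquad \sqrt n\,P(\mathcal E,\ W\ge2)\le C_L\,P(W>1)^{1/24}.
$$

*Proof.* Let $J$ consist of the first $N$ indices if $I$ is a left block, and of the last $N$ indices otherwise. For $k\in I$, the variable $\bar S_k$ depends on $(\xi_i)_{i\in J}$ only through $S_J$. The coefficient is $1-k/n$ in the first case and $-k/n$ in the second.

Each of $\max_I\bar S_k$ and $\max_I(-\bar S_k)$ is therefore a monotone function of $S_J$, with absolute slope at least $1/2$. Let $y_+$ and $y_-$ be the points where these functions equal $x$. They do not depend on $(\varepsilon_i)_{i\in J}$, and
$$
\mathcal E_I\subset\{|S_J-y_+|\le2\Lambda_I\}\cup\{|S_J-y_-|\le2\Lambda_I\}.
$$
Writing $r=N/n$, Lemma B.1 yields
$$
\sqrt n\,P(\mathcal E_I,\ W\ge2)\le C_L\,r^{-1/2}P(W>1)^{1/3}. \tag{B.2}
$$

First take $W=4M_I/x$. Then $|W|_n\le C$ and $P(W>1)\le Cr^2$. On $\mathcal E_I\cap\{W<2\}$ we have $\Lambda_I>x/2$, which has probability $O(n^{-2})$. This proves the first bound.

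For general $W$, take the geometric mean of the first bound and (B.2), with weights $7/8$ and $1/8$. The result is $C_Lr^{1/12}P(W>1)^{1/24}$, which is summable over the blocks. ∎

**Lemma B.3.** *Let $S_m^0=\sum_{i\le m}u(X_i)$ and $s^2=E\operatorname{Var}(u(X_0)\mid\omega)$, and put $\phi_m(y)=\varphi_{s^2}\big((y-E[S_m^0\mid\omega])/\sqrt m\big)$. Almost surely, for every $L$,*
$$
\sqrt m\,P(S_m^0-y\in\mathcal I\mid\omega)-|\mathcal I|\,\phi_m(y)\to0
$$
*uniformly over $y\in\mathbb R$ and intervals $\mathcal I\subset[-L,L]$.*

*Proof.* Given $\omega$, the summands are independent. Let $\hat\mu_i$ be their conditional characteristic functions. The ergodic theorem verifies Lindeberg's condition almost surely. So the conditional law of $(S_m^0-E[S_m^0\mid\omega])/\sqrt m$ tends to $N(0,s^2)$.

The function $(1-|\hat\mu_i(t)|^2)/t^2$ extends continuously to $t=0$ and is bounded by $\operatorname{Var}(u(X_i)\mid\omega)$. Its expectation is continuous and, by Assumption 2.3(1), strictly positive. The ergodic theorem in $C[-A,A]$ gives, almost surely for every $A$ and all large $m$,
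$$
\prod_{i\le m}|\hat\mu_i(t)|\le\exp\Big\{-\frac12\sum_{i\le m}(1-|\hat\mu_i(t)|^2)\Big\}\le e^{-c_Amt^2},\qquad|t|\le A,
$$
with $c_A>0$.

Let $\psi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence now give
$$
\sup_y\Big|\sqrt m\,E[\psi(S_m^0-y)\mid\omega]-\phi_m(y)\int\psi\Big|\to0 .
$$
The indicator of a bounded interval lies between two such functions with arbitrarily close integrals (see Vaaler, 1985). This proves the claim for each $\mathcal I$. Uniformity in $\mathcal I$ follows by monotonicity, using a finite grid of endpoints. ∎

### B.3. Proof of Theorem 2.4

Fix $c>0$ and $d$. It suffices to prove that
$$
\kappa_n(c_n,d)-\kappa_n(c_n',d)\to0\qquad\text{whenever }c_n,c_n'\to c. \tag{B.3}
$$
Indeed, (B.3) implies that the oscillation of $\kappa_n(\cdot,d)$ on $[c-e,c+e]$ tends to zero as $n\to\infty$ and then $e\to0$. Theorem 2.2 determines the limit of the average over this interval. Since $\kappa$ and $f_M$ are continuous, $\kappa_n(c_n,d)\to\kappa(c)+d\,f_M(c)$ follows.

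As $P(\hat\sigma_n<1/2)=O(n^{-2})$, we may replace $\hat\sigma_n$ by $\check\sigma_n=\max(\hat\sigma_n,1/2)$. This is a Lipschitz function of $\hat\sigma_n^2$. Put
$$
\sigma_n=(E\hat\sigma_n^2)^{1/2},\qquad x=c_n\sigma_n\sqrt n,\qquad Q_1=c_n\sqrt n(\check\sigma_n-\sigma_n),\qquad Q_2=Q_1+d\,\check\sigma_n .
$$
Then $|Q_j|_n\le C$, and $\kappa_n(c_n,d)=\sqrt n\{P(\mathcal A_2)-P(\mathcal A_1)\}+o(1)$ with
$$
\mathcal A_j=\Big\{\max_k|\bar S_k+R_k^j|\le x+Q_j\Big\}.
$$

Fix $\eta=2^{-\nu_0}\le1/4$, $z\in(0,1)$ and $0<\mu<\min(\eta,\tau)$. Let $m=[\mu n]$. A tilde indicates that $\varepsilon_1,\dots,\varepsilon_m$ have been replaced by further independent copies $\varepsilon_1'',\dots,\varepsilon_m''$. We apply Lemma B.2 with
$$
\Lambda_I=1+\sum_{j=1}^2\Big(|Q_j|+|\tilde Q_j|+\max_I|R^j_k|+\max_I|\tilde R^j_k|\Big).
$$
By Lemma A.2(1), $|\Lambda_I|_{N_I}\le C$, with $C$ independent of $\eta,z,\mu$. In particular, $\sqrt nP(\mathcal E)\le C$.

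*Step 1: removing the ends of the sample.* Call the blocks with $\nu\ge\nu_0$ outer. The other blocks make up $\mathcal K=\{k:\eta n<k<(1-\eta)n\}$. Define $\mathcal A_j^\eta$ like $\mathcal A_j$, with the maximum restricted to $\mathcal K$. Let $M_{\rm out}$ be the largest $M_I$ over the outer blocks.

Suppose that no outer $\mathcal E_I$ occurs. If $M_{\rm out}\le x$, then $1_{\mathcal A_j}=1_{\mathcal A_j^\eta}$ for both $j$. If $M_{\rm out}>x$, then both tests reject, and $1_{\mathcal A_1^\eta}=1_{\mathcal A_2^\eta}$ unless $\mathcal E$ occurs. Thus $1_{\mathcal A_2}-1_{\mathcal A_1}=1_{\mathcal A_2^\eta}-1_{\mathcal A_1^\eta}$ outside the event
$$
\bigcup_{I\text{ outer}}\mathcal E_I\ \cup\ \big(\mathcal E\cap\{M_{\rm out}>x\}\big).
$$
For $W=2M_{\rm out}/x$ we have $|W|_n\le C$ and $P(W>1)\le C\eta^2$. Lemma B.2 gives
$$
\big|\kappa_n(c_n,d)-\sqrt n\{P(\mathcal A_2^\eta)-P(\mathcal A_1^\eta)\}\big|\le C\eta^{1/12}+o(1). \tag{B.4}
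$$

*Step 2: making the perturbation independent of the first innovations.* For $|z'|\le1$ put
$$
\mathcal B_j(z')=\Big\{\max_{\mathcal K}|\bar S_k+\tilde R_k^j|\le x+\tilde Q_j+z'\Big\},\qquad \mathcal B_0=\Big\{\max_{\mathcal K}|\bar S_k|\le x\Big\}.
$$
Here $\bar S_k$ is still computed from the original sample. Outside $\mathcal E$, each of $\mathcal B_j(z')$ and $\mathcal A_j^\eta$ coincides with $\mathcal B_0$. Let
$$
\mathcal D=\sum_{j=1}^2\Big(|Q_j-\tilde Q_j|+\max_{\mathcal K}|R_k^j-\tilde R_k^j|\Big).
$$
On $\{\mathcal D\le z\}$ we have $1_{\mathcal B_j(-z)}\le1_{\mathcal A_j^\eta}\le1_{\mathcal B_j(z)}$.

Apply the Efron–Stein inequality conditionally on $\omega$ and $(\varepsilon_i)_{i>m}$. For $k\in\mathcal K$ it gives
$$
E(R_k^j-\tilde R_k^j)^2\le\sum_{i\le m}E\big(R_k^j-(R_k^j)^{(i)}\big)^2\le C_\eta\,\mu ,
$$
and the same bound holds for $Q_j$. The processes $R^j$ and $\tilde R^j$ have the same law and are asymptotically equicontinuous on $[\eta,1-\eta]$. Using a finite grid, we conclude that $\lim_{\mu\to0}\limsup_nP(\mathcal D>z/2)=0$.

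Since $|\mathcal D|_n\le C_\eta$ uniformly in $\mu$, Lemma B.2 applies with $W=2\mathcal D/z$. Hence
$$
P(\mathcal B_j(-z))-\frac{e_n}{\sqrt n}\le P(\mathcal A_j^\eta)\le P(\mathcal B_j(z))+\frac{e_n}{\sqrt n},\qquad \lim_{\mu\to0}\limsup_{n\to\infty}e_n=0. \tag{B.5}
$$

*Step 3: integrating out the first innovations.* Let $\mathcal G$ be generated by $\omega$, $(\varepsilon_i)_{i>m}$ and $(\varepsilon_i'')$. For $k\in\mathcal K$, the variable $\bar S_k-(1-k/n)S_m$ is $\mathcal G$-measurable. Therefore $\mathcal B_j(z')=\{y_j^-\le S_m\le y_j^+\}$, with the $\mathcal G$-measurable endpoints
$$
y_j^\pm=S_m\pm\min_{k\in\mathcal K}\frac{x+\tilde Q_j+z'\mp(\bar S_k+\tilde R_k^j)}{1-k/n}.
$$
Deleting $\tilde Q_j$, $z'$ and $\tilde R^j$ gives the endpoints $y_0^\pm$ for $\mathcal B_0$.

Let $y^\pm$ be obtained from $y_0^\pm$ by replacing $x$ with $c\sqrt n$, and let $k_\pm$ be the first minimizers in the formula for $y^\pm$. Let $Q_j^\circ$ be $\tilde Q_j$ with $c$ in place of $c_n$. The variables $y^\pm$, $k_\pm$ and $Q_j^\circ$ do not depend on the choice of the sequence $(c_n)$.

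Each of the processes $(c\mp Z(t))/(1-t)$ has an almost surely unique minimizer on $[\eta,1-\eta]$. Hence the minimizers defining $y_j^\pm$ and $y_0^\pm$ are within $o_P(n)$ of $k_\pm$. A difference of two minima lies between the values of the difference of the two functions at their minimizers. By the asymptotic equicontinuity of $\tilde R^j$, it follows that
$$
\pm(y_j^\pm-y_0^\pm)=\frac{Q_j^\circ+z'\mp\tilde R^j_{k_\pm}}{1-k_\pm/n}+o_P(1),\qquad y_0^\pm=y^\pm+o_P(\sqrt n). \tag{B.6}
$$

Next, $(y^+-y^-)/\sqrt n$ converges in law to $\sum_\pm\min_{[\eta,1-\eta]}(c\mp Z(t))/(1-t)$. This limit vanishes exactly when
$$
\min_{b\in\mathbb R}\ \max_{\eta\le t\le1-\eta}|Z(t)+(1-t)b|=c .
$$
The left side is a continuous seminorm of $Z$, whose law is equivalent to that of $B$. So this event has probability zero. With probability tending to one, the intervals $[y_j^-,y_j^+]$ and $[y_0^-,y_0^+]$ are therefore both empty if $y^-\ge y^+$, and both nonempty if $y^-<y^+$.

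The law of $S_m=S_m^0$ given $\mathcal G$ is its law given $\omega$. Lemma B.3 and (B.6) now yield
$$
\sqrt n\{P(\mathcal B_j(z')\mid\mathcal G)-P(\mathcal B_0\mid\mathcal G)\}
=\frac{1\{y^-<y^+\}}{\sqrt\mu}\sum_\pm\phi_m(y^\pm)\frac{Q_j^\circ+z'\mp\tilde R^j_{k_\pm}}{1-k_\pm/n}+o_P(1). \tag{B.7}
$$

We justify taking expectations in (B.7). By Lemma B.3, the $\omega$-measurable event
$$
\Omega_n=\Big\{\sqrt m\sup_yP(|S_m-y|\le1\mid\omega)\le1/s\Big\}
$$
has probability tending to one. On $\Omega_n$, the left side of (B.7) is at most $C_\mu(1+\sum_\pm|y_j^\pm-y_0^\pm|)$ in absolute value, and this is bounded in $L^4$. The main term on the right is also bounded in $L^4$. The contribution of $\Omega_n^c$ to the expectation of the left side is at most $\sqrt nP(\mathcal E\cap\Omega_n^c)$. This tends to zero by Lemma B.2 with $W=2\cdot1_{\Omega_n^c}$, for which $W^{(i)}=W$.

Consequently, for each fixed $z'$,
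$$
\sqrt n\{P(\mathcal B_j(z'))-P(\mathcal B_0)\}=\Theta_{jn}+z'\,\Upsilon_n+o(1), \tag{B.8}
$$
where the numbers $\Theta_{jn}$ and $\Upsilon_n\ge0$ depend neither on $z'$ nor on the choice of $(c_n)$. Comparing $z'=1$ with $z'=0$ gives $\Upsilon_n\le\sqrt nP(\mathcal E)+o(1)\le C+o(1)$, with $C$ independent of $\mu$ and $\eta$.

*Step 4: conclusion.* By (B.4), (B.5) and (B.8),
$$
\limsup_{n\to\infty}\big|\kappa_n(c_n,d)-(\Theta_{2n}-\Theta_{1n})\big|\le C\eta^{1/12}+Cz+2\limsup_{n\to\infty}e_n .
$$
The corresponding bound holds for $(c_n')$ with the same $\Theta_{jn}$. Subtract, and let $\mu\to0$, then $z\to0$, then $\eta\to0$. This proves (B.3). ∎

### B.4. Proofs of Remark 2.5 and the corollaries

*Proof of Remark 2.5(2).* Write $h_{ij}=h(X_{in},X_{jn})$. Then $\hat\sigma_n^2/4$ is the average of $h_{ij}h_{il}$ over $j,l\ne i$, minus the average of $h_{ij}h_{kl}$ over $i\ne j$ and $k\ne l$. These products are bounded in $L^4$, and a given index occurs in a fraction $O(1/n)$ of them. This proves the third condition of Assumption 2.3(2).

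The differences of the Doob martingale of $\hat\sigma_n^2$ are then $O(1/n)$ in $L^4$, so Burkholder's inequality gives the second condition. Finally, terms with further coincidences among the indices form a fraction $O(1/n)$. By Assumption 2.1(2), $E\hat\sigma_n^2\to4(Eh_F(X_0)^2-\theta_F^2)=\sigma^2$. ∎

*Proof of Corollary 2.6.* Under $P_0$ we have $\delta=\lambda=\rho=0$ and $f_+=f_-$, so $\kappa=0$. This proves part 1.

For part 2, note that $c_{jn}\to c$, and fix $d>0$. Under $P_0$, Theorem 2.4 shows that eventually
$$
\kappa_n(c_{1n},d)>0\qquad\text{and}\qquad\kappa_n(c_{2n}+d/\sqrt n,-d)<0 .
$$
The first inequality gives $c_{2n}\le c_{1n}+d/\sqrt n$, and the second gives $c_{1n}\le c_{2n}+d/\sqrt n$. Under $P$, the scaled power difference therefore lies between $\kappa_n(c_{1n},-d)$ and $\kappa_n(c_{1n},d)$. Let $n\to\infty$ and then $d\to0$. ∎

*Proof of Corollary 2.7.* Part 1 follows from (2.5) and Lemma A.3. In part 2 we have $\rho=-\gamma\delta^2/2$, and the integrand in (2.5) reduces to $\gamma\{c^2-t(1-t)\}(f_+-f_-)/(1-t)$. Its integral has the sign of $\gamma\delta$, which is that of $-\rho\delta$.

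For part 3, let $\delta_0>0$. In the other case, interchange $f_+$ and $f_-$. Up to a common positive factor,
$$
\frac{f_\pm(c,t)}{1-t}=\int_{-c}^ce^{\delta y}\,r_{|t-\tau|}(\pm y)\,\frac{w(t,y)}{1-t}\,dy .
$$
On either side of $\tau$, the function $w(t,y)/(1-t)$ is $p_\tau(y)$ or $p_{1-\tau}(y)$ times a bounded continuous function of $t$ that is positive at $\tau$.

As $\delta\to\infty$, the normalized measures $e^{\delta y}p_\tau(y)\,dy$ and $e^{\delta y}p_{1-\tau}(y)\,dy$ concentrate at $c$. As $y\uparrow c$, the subprobability measure $r_s(y)\,ds$ tends to the unit mass at zero, while $r_s(-y)\,ds$ has total mass $(c-y)/(2c)\to0$.

Let $m_a=\int_0^1f_+\,dt/(1-t)$. It follows that $m_a^{-1}f_+\,dt/(1-t)$ tends to the unit mass at $\tau$, and that $m_a^{-1}f_-\,dt/(1-t)$ tends to zero. By (2.5),
$$
\sigma\kappa(c)/(a^2m_a)\to-2\rho_0^\perp K(\tau)^2 .
$$
This has the asserted sign. ∎

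## Appendix C. Proofs of Section 3

*Proof of Proposition 3.1.* Assumption 2.1(2) holds because $h$ is Lipschitz. We have $|v_n|\le E|aX_0+b|$. Since $F$ is continuous, dominated convergence gives $v_n(x_n)\to v(x)$ whenever $x_n\to x$. This proves the required convergence of $v_n$. By symmetry, $Ev(X_0)=a\theta_F/2$.

For a signed measure $\nu$ with total mass zero and a finite absolute first moment,
$$
\iint|x-y|\,d\nu(x)\,d\nu(y)=-2\int\nu((-\infty,x])^2\,dx .
$$
This follows from $|x-y|=\int(1\{x\le s\}-1\{y\le s\})^2ds$. Hence $n\rho_{FG_n}=\int n(F-G_n)^2dx$.

The function $\sqrt n(F-G_n)(x)$ is $(ax+b)/(1+a/\sqrt n)$ times the average of $F'$ between $(x-b/\sqrt n)/(1+a/\sqrt n)$ and $x$. Since $(1+|x|)F'\in L^2$, continuity of translations and dilations in $L^2$ shows that it converges in $L^2$ to $(ax+b)F'(x)$. This gives $\rho$.

Put $\mathcal U(x)=\int_{-\infty}^xu^*dF$. The displayed identity gives $\gamma=-2\int\mathcal U^2dx$. Since $v'=-2(ax+b)F'$ almost everywhere, integration by parts gives $\lambda=2\int(ax+b)F'\,\mathcal U\,dx$. The formula for $\rho^\perp$ follows.

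Finally, $h_F$ is convex with derivative $2F-1$. Each of its level sets has at most two points or is an interval of medians. So $h_1(X_0)$ has no atoms and is non-lattice. ∎

*Proof of Proposition 3.3.* Here $h_2(x,y)=-xy$, $\rho_{FG_n}=b^2/(2n)$ and
$$
v_n(x)=-bx+aEX_0^2+\frac{a^2EX_0^2+b^2}{2\sqrt n}.
$$
The moment conditions follow from Hölder's inequality. The formulas follow by substitution into the definitions. ∎
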